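\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{revisited}{Example 1 revisited}
\newcommand{\e}{\mathrm{e}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{Cooperative Data Exchange with Sparse Codes:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many packets must be combined in an optimal scheme for cooperative data exchange over a fully connected network.
Suppose that $N$ nodes exchange $K$ packets, that the minimum number of transmissions is $R\ge1$, and that $d=K-R\ge1$.
The MDS schemes of Li and Gastpar put $d+1$ packets into each transmission.
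We show that the worst-case average is governed instead by $\mu=\min\{N,d,\sqrt{Nd/R}\}$.
There are packet distributions for which every optimal zero-error scheme with a fixed schedule, linear or not, reads at least $\mu/4$ packets per transmission on average.
Conversely, over any field with more than $N$ elements, every packet distribution has an optimal linear scheme with $O(\mu\sqrt{K/d})$ nonzero coefficients per transmission on average, and one with $O(\mu+\log^3K)$.
The bounds agree up to a constant factor whenever $d$ is at least a fixed fraction of $K$.
For $R=K/2$ the answer is $\Theta(\min\{\sqrt N,K\})$.
For $d\ge K/2$ we also determine, up to a constant factor, the worst-case number of packets read when $T$ additional transmissions are allowed, where $\ln(2N)\le T\le R/4$.
\end{abstract}

\begin{IEEEkeywords}
Cooperative data exchange, sparse codes, bipartite matching, lower bounds
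\end{IEEEkeywords}

\section{Introduction}

Suppose that each of $N$ nodes stores part of a file of $K$ packets, and that the nodes complete their copies by broadcasting over a shared lossless channel.
This is the \emph{Cooperative Data Exchange} (CDE) problem of El Rouayheb \emph{et al.}~\cite{ESS}.
The minimum number $R$ of transmissions can be computed in polynomial time, and linear codes attain it~\cite{CW,MPEGR}.
Li and Gastpar~\cite{LG} showed that an optimal code can be taken to be maximum distance separable (MDS), with exactly $d+1$ packets in each transmission, where $d=K-R$.

With such a code, anyone who holds $d$ packets can decode, and this guarantee forces $d+1$ packets into every transmission.
The CDE problem, however, only asks that the $N$ given nodes decode.
Each packet in a transmission has to be fetched, multiplied and added, so two questions arise.
(1)~How far can the number $d+1$ be reduced without making more transmissions?
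(2)~How much more is gained by making a few more?

\subsection{Main Contributions}

For $R,d\ge1$, write
\begin{equation}\label{eq:mu}
\mu=\min\Bigl\{N,\ d,\ \sqrt{Nd/R}\Bigr\}.
\end{equation}
\begin{itemize}
\item[(1)] For all $N\ge2$ and $R,d\ge1$, we construct a packet distribution for which every optimal scheme reads at least $\mu R/4$ packets in total. The bound applies to zero-error schemes with a fixed schedule. They may be nonlinear and interactive, over any finite alphabet.
\item[(2)] Over any field with more than $N$ elements, we show that every packet distribution has an optimal linear scheme with at most $14\sqrt{NRK}$ nonzero coefficients. It also has one with at most $20\sqrt{NRd}+O(R\log^3K)$. Consequently, the worst-case average number of packets per transmission is $\Theta(\mu)$ when $d=\Omega(K)$. For smaller $d$ it is determined up to a constant factor and an additive $O(\log^3K)$.
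\item[(3)] For $d\ge K/2$ and $\ln(2N)\le T\le R/4$, we show that with $R+T$ transmissions the worst-case number of packets read is $\Theta(R\min\{\mu,K/T\})$.
\end{itemize}
For instance, if $N=K$ and $R=K/2$, the $K/2+1$ packets per transmission of~\cite{LG} can be replaced by $O(\sqrt K)$ on average, and in the worst case by no less.

\subsection{Further Related Work}

The closest work on sparsity is by Kwan, Shum and Sung~\cite{KSS} and Sung \emph{et al.}~\cite{SHKS}.
They consider a single sender that holds the whole file.
Over a field of size at least $N$, they show that some combination of at most $N$ packets is innovative to all $N$ receivers, and that finding the sparsest innovative combination is NP-hard.
A bound of $N$ packets per transmission also holds for CDE, by taking one matching for each node.
We know of no earlier bound better than $\min\{N,d+1\}$ for arbitrary packet distributions.
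When every packet is held by exactly two nodes, spanning tree packing gives optimal schemes with at most two packets per transmission~\cite{NN}.

MDS generator matrices with constrained supports were studied by Dau, Song and Yuen~\cite{DSY}.
The resulting GM-MDS theorem~\cite{Lovett,YH} reduces the field size of the schemes in~\cite{LG}, but not their density.
Langberg, Sprintson and Bruck~\cite{LSB} bound a different measure of encoding effort, the number of coding nodes in a multicast network.

Our construction uses several established ideas.
Passing from matchings to codes is standard~\cite{HKM}.
Random sampling that preserves a perfect matching was studied for regular bipartite graphs in~\cite{GKK}.
Balancing a shared random sample against work done for each terminal is familiar from path problems~\cite{UY}.
Adding random edges in rounds, and comparing a random graph with a thinned copy, are common devices in percolation.
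The points specific to CDE are the sampling weights (Lemma~\ref{lem:weights}) and the fact that a sample can be repaired with two edges per missing equation (Lemma~\ref{lem:repair}).

\subsection{Organization}

Section~\ref{sec:model} gives the model.
Section~\ref{sec:main} proves the lower bound and states the upper bound.
Section~\ref{sec:alg} chooses the positions of the nonzero coefficients, and Section~\ref{sec:code} chooses their values.
Sections~\ref{sec:smalld} and~\ref{sec:extra} treat small $d$ and additional transmissions.
Section~\ref{sec:concl} concludes.

\section{System Model and Definitions}\label{sec:model}

Write $[n]=\{1,\dots,n\}$.
There are $N\ge2$ nodes, and the packets $P_1,\dots,P_K$ take arbitrary values in a finite alphabet with at least two symbols.
Node $u$ initially holds the packets indexed by $X_u\subseteq[K]$.
For $U\subseteq[N]$ put $X_U=\bigcup_{u\in U}X_u$.
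We assume only that $X_{[N]}=[K]$.

\begin{definition}
A \emph{scheme} is a sequence of transmissions whose senders are fixed in advance.
Each transmission is one symbol, and is a function of the sender's initial packets and of the earlier transmissions.
At the end, every node must recover the file without error.
A scheme is \emph{linear} if the alphabet is a field and the transmissions are the entries of $A[P_1,\dots,P_K]^{\mathsf T}$, where each row of $A$ is supported on the initial packets of its sender.
\end{definition}

\begin{definition}
A node \emph{reads} one of its initial packets if one of its encoding functions depends on that argument.
The \emph{access} of a scheme is the number of pairs $(u,j)$ such that node $u$ reads $P_j$.
The \emph{weight} of a linear scheme is the number of nonzero entries of $A$.
\end{definition}

The access of a linear scheme is at most its weight.
We prove lower bounds for access and, for optimal schemes, upper bounds for weight.

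Let $r\in\mathbb Z_{\ge0}^N$ list the numbers of transmissions of the nodes, and put $r(U)=\sum_{u\in U}r_u$.
We call $r$ \emph{feasible} if
\begin{equation}\label{eq:cut}
r([N]\setminus U)\ge K-|X_U|\qquad\text{for all }\emptyset\ne U\subseteq[N].
\end{equation}
These cut-set conditions are necessary for any scheme, and sufficient over a large enough field~\cite{CW,MPEGR}.
The least sum of a feasible vector is denoted by $R^*$.
A scheme with $R^*$ transmissions is \emph{optimal}.

\begin{example}\label{ex}
Take $N=7$ and $K=8$, and let row $u$ of the following matrix indicate $X_u$:
\[
\begin{bmatrix}
1&1&1&1&0&0&0&0\\
1&1&1&1&1&1&0&0\\
0&0&1&1&1&1&0&0\\
1&1&0&0&1&1&0&0\\
1&1&1&1&0&0&1&1\\
0&0&1&1&0&0&1&1\\
1&1&0&0&0&0&1&1
\end{bmatrix}.
\]
Node 1 lacks four packets, so $R^*\ge4$.
All nodes decode if node 2 sends $P_1+P_3+P_5$ and $P_2+P_4+P_6$, while node 5 sends $P_1+P_3+P_7$ and $P_2+P_4+P_8$.
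Thus $R^*=d=4$.
This scheme has weight $12$, and an MDS scheme has weight at least $20$.
\end{example}

For the upper bounds, fix a feasible $r$ with sum $R$, where $1\le R\le K$, and put $d=K-R$.
Then~\eqref{eq:cut} reads $|X_U|\ge r(U)+d$.
Call the elements of $[R]$ \emph{rows} and those of $[K]$ \emph{columns}.
Give each row $i$ an owner $o(i)$, so that node $u$ owns $r_u$ rows.
The entries of $A$ that may be nonzero form the bipartite graph
\[
G=\{(i,j): j\in X_{o(i)}\}.
\]
We identify graphs with their edge sets.
Writing $\Gamma(I)$ for the neighborhood in $G$ of a set $I$ of rows, feasibility gives
\begin{equation}\label{eq:surplus}
|\Gamma(I)|\ge|I|+d\qquad\text{for all }\emptyset\ne I\subseteq[R].
\end{equation}
Let $B$ be any set of $d$ columns.
By Hall's theorem, $G$ contains a perfect matching between $[R]$ and $[K]\setminus B$, which we call a \emph{$B$-matching}.
For each node $u$, fix $B_u\subseteq X_u$ with $|B_u|=d$.

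\begin{definition}
For $H\subseteq G$ and $U\subseteq[N]$, let $\Delta_H(U)$ be the number of columns left uncovered by a maximum matching of $H$ between $[R]$ and $[K]\setminus X_U$.
We write $\Delta_H(u)$ for $\Delta_H(\{u\})$.
The graph $H$ is \emph{decodable} if $\Delta_H(u)=0$ for every node $u$.
\end{definition}

The \emph{generic matrix} of $H$ has independent indeterminates at the positions of $H$ and zeros elsewhere.
We use the standard fact that the rank of a matrix is at most the maximum size of a matching in its support, with equality for generic matrices.

\section{Main Results}\label{sec:main}

The lower bound comes from the following extension of Example~\ref{ex}.

\begin{definition}[Grouped instance]
Partition $[R+d]$ into a set $L$ of size $d$ and nonempty sets $Y_1,\dots,Y_m$.
For each $s\in[m]$, choose $h_s\ge0$ pairwise disjoint subsets $L_{s,1},\dots,L_{s,h_s}$ of $L$, each of size $|Y_s|$.
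Group $s$ consists of a \emph{leader}, which holds $L\cup Y_s$, and $h_s$ \emph{followers}, where follower $b$ holds $(L\setminus L_{s,b})\cup Y_s$.
There are also one or more \emph{outside nodes}, which hold only $L$.
\end{definition}

An outside node lacks $R$ packets.
Every node holds at least $d$ packets, so giving $|Y_s|$ transmissions to the leader of each group $s$ satisfies $|X_U|\ge r(U)+d$ for all nonempty $U$.
Hence $R^*=R$.

\begin{lemma}\label{lem:group}
Consider a scheme with at most $R+T$ transmissions for a grouped instance.
The nodes of group $s$ together make at least $|Y_s|$ transmissions, and together read at least $|Y_s|+h_s(|Y_s|-T)$ distinct packets.
\end{lemma}

\begin{proof}
First vary the packets in $Y_s$ and fix all others.
No node outside group $s$ holds a varying packet.
By induction on time, the transmissions of group $s$ therefore determine the whole transcript.
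An outside node must distinguish all values of the varying packets, so the group makes at least $|Y_s|$ transmissions.
The group also reads every packet in $Y_s$, since otherwise the transcript would not depend on that packet.

Now fix $b$, and let $L'$ index the packets of $L_{s,b}$ that no member of group $s$ reads.
Vary the packets in $L'\cup\bigcup_{s'\ne s}Y_{s'}$ and fix all others.
Group $s$ reads none of the varying packets.
So this time the transcript is determined by the transmissions of the other nodes, and there are at most $R+T-|Y_s|$ of those.
Follower $b$ holds none of the varying packets and must recover them all.
Thus
\[
|L'|+R-|Y_s|\le R+T-|Y_s|,
\]
that is, $|L'|\le T$.
Summing over the disjoint sets $L_{s,b}$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $R,d\ge1$, and define $\mu$ by~\eqref{eq:mu}.
\begin{itemize}
\item[(a)] There is an instance with $N$ nodes, $R+d$ packets and $R^*=R$ for which every optimal scheme has access at least $\mu R/4$.
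\item[(b)] For each integer $T$ with $1\le T\le R/4$, there is such an instance for which every scheme with at most $R+T$ transmissions has access at least $\frac R8\min\{\mu,\frac d{2T}\}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), put $T=0$ and $\nu=\mu$.
In case (b), put $\nu=\min\{\mu,d/(2T)\}$.
Let $h=\lfloor\nu/4\rfloor$.
If $h=0$, use one group without followers and $N-1$ outside nodes.
By Lemma~\ref{lem:group} the access is at least $R\ge\nu R/4$.

If $h\ge1$, let $t=\lfloor d/h\rfloor\ge d/(2h)$ and $m=\lceil R/t\rceil\le 2Rh/d+1$.
Use $m$ groups with $|Y_s|\le t$ and $h_s=h$, which is possible because $ht\le d$.
With one outside node, the number of nodes is
\[
1+m(h+1)\le 1+2h\Bigl(\frac{2Rh}d+1\Bigr)\le 3h+\frac{4Rh^2}d\le\frac{3N}4+\frac N4 .
\]
Add outside nodes until there are $N$ nodes.
By Lemma~\ref{lem:group}, the access is at least $R+h(R-mT)$.
In case (a), this is $(h+1)R\ge\mu R/4$.
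In case (b), $h\le d/(8T)$ gives $mT\le R/4+T\le R/2$, so the access is at least $(1+h/2)R\ge\nu R/8$.
\end{proof}

\begin{revisited}
This is a grouped instance with $m=2$ and $|Y_s|=h_s=2$.
Lemma~\ref{lem:group} shows that every optimal scheme has access at least $12$, so the scheme given above cannot be made sparser.
\end{revisited}

\begin{remark}
Splitting every packet into $\tau$ chunks produces another grouped instance, with the same numbers $h_s$.
Hence Theorem~\ref{thm:lower} also holds for schemes that split packets, with transmissions and access counted in chunks and divided by $\tau$.
\end{remark}

No packet distribution is much worse than the grouped instances.

\begin{theorem}\label{thm:upper}
Let $r$ be feasible with sum $R$, where $1\le R\le K$, and let $d=K-R$.
Over every field $\mathbb F_q$ with $q>N$, there are linear schemes with rate vector $r$ and weight at most
\begin{itemize}
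\item[(a)] $14\sqrt{NRK}$;
\item[(b)] $20\sqrt{NRd}+O(R\log^3K)$, provided that $d\ge1$.
\end{itemize}
The implied constant is absolute.
\end{theorem}

Part (a) is proved in Section~\ref{sec:code}, and part (b) in Section~\ref{sec:smalld}.
The vector $r$ need not have minimum sum, so the theorem also applies to the weighted-cost rate vectors considered in~\cite{MPEGR,LG}.

Let $\omega(N,R,d)$ be the maximum, over instances with $N$ nodes, $R+d$ packets and $R^*=R$, of the least weight per transmission of an optimal linear scheme over $\mathbb F_q$.

\begin{corollary}\label{cor:main}
For $N\ge2$, $R,d\ge1$ and $q>N$,
\[
\frac\mu4\le\omega(N,R,d)\le\min\Bigl\{14\mu\sqrt{K/d},\ 20\mu+O(\log^3K)\Bigr\}.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a).
The union of one $B_u$-matching for each node $u$ is decodable and has at most $NR$ edges.
By the generalized Hall theorem~\cite{DSY}, a graph satisfying~\eqref{eq:surplus} has a subgraph that still satisfies it and has exactly $d+1$ edges in each row.
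This subgraph is the balanced $(d,K)$-basis of~\cite{LG}, and it is decodable by Hall's theorem.
Lemma~\ref{lem:code} below now gives $\omega\le\min\{N,d+1\}$.
Combine this with Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The average cannot be replaced by the maximum over the transmissions.
For $R\ge2$ and $N\ge3$, take two groups with $|Y_1|=1$, $h_1=\min\{N-3,d\}$ and $h_2=0$.
By Lemma~\ref{lem:group}, in an optimal scheme group 1 makes exactly one transmission, and that transmission uses at least $h_1+1$ packets.
\end{remark}

\section{Algorithm}\label{sec:alg}

We find a small decodable graph in two steps.
A random sample of edges first leaves each node short of only a few equations on average.
The missing equations are then supplied by adding edges one at a time.

\subsection{Sampling}

Fix a graph $H_0\subseteq G$ whose edges will be kept in any case.
For Theorem~\ref{thm:upper}(a) it will be empty.
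For each row $i$, choose a $B_{o(i)}$-matching $M_i$ and put
\[
\widehat M_i=M_i\cup\bigl(\{i\}\times B_{o(i)}\bigr)\subseteq G .
\]
This graph covers every column exactly once.
It has $d+1$ edges in row $i$ and one edge in each other row.
For $f\in G$, define
\begin{equation}\label{eq:x}
x_f=\bigl|\{i: f\in\widehat M_i\setminus H_0\}\bigr|,\qquad Q=\sum_{f\in G}x_f\le RK .
\end{equation}
For $I\subseteq[R]$ and $J\subseteq[K]$, put
\[
\delta(I,J)=|I|+d-|J|,\qquad \partial(I,J)=\{(i,j)\in G: i\in I,\ j\notin J\}.
\]
We call $\partial(I,J)$ the \emph{boundary} of the pair.
The pair is \emph{closed} in $H$ if $H$ has no edge in its boundary.

\begin{lemma}\label{lem:weights}
If $(I,J)$ is closed in $H_0$, then $\sum_{f\in\partial(I,J)}x_f\ge|I|\,\delta(I,J)$.
\end{lemma}

\begin{proof}
For each $i\in I$, the graph $\widehat M_i$ has $|I|+d$ edges in the rows of $I$, and their columns are distinct.
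At least $\delta(I,J)$ of these edges end outside $J$, and none of those is in $H_0$.
Sum over $i\in I$.
\end{proof}

A \emph{sample of rate $p$} contains each $f\in G$ independently with probability $1-\e^{-px_f}$.
Its expected size is at most $pQ$.
The union of independent samples is a sample whose rate is the sum of their rates.
By Lemma~\ref{lem:weights}, a sample of rate $p$ misses the boundary of a pair closed in $H_0$ with probability at most $\e^{-p|I|\delta(I,J)}$.

For a set $B$ of $d$ columns, let $\df_B(H)$ be $R$ minus the maximum size of a matching of $H$ that avoids $B$.
Then $\Delta_H(u)\le\df_{B_u}(H)$.
The deficiency form of Hall's theorem says that
\begin{equation}\label{eq:def}
\df_B(H)=\max\{\delta(I,J): J\supseteq B\text{ and }(I,J)\text{ is closed in }H\}.
\end{equation}
A union bound over all pairs would lose a logarithmic factor.
The next proof avoids this loss by describing a pair with one bit for each column that it adds to $B$.

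\begin{lemma}\label{lem:halve}
Let $H_0\subseteq H\subseteq G$ and $\df_B(H)\le D$, where $D\ge1$ is real.
If $S$ is a sample of rate $16/D$, then
\[
\Pr[\df_B(H\cup S)>D/2]\le\e^{-D}.
\]
\end{lemma}

\begin{proof}
Fix an order on $G$ and a maximum matching $M$ of $H$ that avoids $B$.
Let $I_0$ be the set of rows not covered by $M$, so $|I_0|\le D$.

Given a graph $F\subseteq G$, a set $I'\subseteq I_0$ and a binary word $\sigma$, run the following search.
Start with $(I,J)=(I',B)$.
While $F$ has an edge in $\partial(I,J)$, take the first such edge, add its column $j$ to $J$, and read the next letter of $\sigma$.
If the letter is $1$ and $M$ covers $j$, add the row matched with $j$ to $I$.
The search \emph{succeeds} if it reaches a pair closed in $F$ after reading exactly the letters of $\sigma$, and this pair has $\delta(I,J)>D/2$.
If $\sigma$ has length $k$, success implies
\begin{equation}\label{eq:size}
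|J|=d+k,\qquad |I|>k+D/2 .
\end{equation}

Suppose that $\df_B(H\cup S)>D/2$.
We claim that some choice of $(I',\sigma)$ succeeds on $H\cup S$.
By~\eqref{eq:def}, there is a pair $(I^*,J^*)$, closed in $H\cup S$, with $J^*\supseteq B$ and $\delta(I^*,J^*)>D/2$.
Take $I'=I^*\cap I_0$, and choose the letters so that the row matched with $j$ is added exactly when it lies in $I^*$.
The search stays inside $(I^*,J^*)$ and stops at some pair $(I,J)$.
Every row of $I^*\setminus I$ is covered by $M$.
Its partner lies in $J^*$ because $(I^*,J^*)$ is closed, and lies outside $J$ by the choice of the letters.
Hence $|I^*\setminus I|\le|J^*\setminus J|$, and so $\delta(I,J)\ge\delta(I^*,J^*)$.
This proves the claim.

Now fix $(I',\sigma)$ with $\sigma$ of length $k$, and let $\pi$ be the probability that the search succeeds on $H\cup S$.
Write $S=S'\cup S''$ with independent samples of rate $8/D$.
Let $\mathcal E$ be the event that the search succeeds on $H\cup S'$ and that $S''$ misses the boundary of its final pair.
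Conditioning on $S'$ and using Lemma~\ref{lem:weights} and~\eqref{eq:size}, we obtain
\[
\Pr[\mathcal E]\le\exp\Bigl(-\frac8D\Bigl(k+\frac D2\Bigr)\frac D2\Bigr)=\e^{-4k-2D}.
\]
On the other hand, given $S$, the edges of $S$ lie in $S'$ independently, each with probability at least $1/2$.
A successful search on $H\cup S$ takes $k$ edges.
With conditional probability at least $2^{-k}$, all of them lie in $H\cup S'$.
In that case the search on $H\cup S'$ takes the same steps and ends at the same pair, so $\mathcal E$ occurs.
Thus $2^{-k}\pi\le\e^{-4k-2D}$.

There are at most $2^D$ choices of $I'$ and $2^k$ words of length $k$.
The probability in the lemma is therefore at most
\[
2^D\sum_{k\ge0}4^k\e^{-4k-2D}\le1.08\,(2/\e)^D\e^{-D}\le\e^{-D}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sample}
Let $T\ge1$, let $S$ be a sample of rate $16/T$, and put $H=H_0\cup S$.
For every node $u$,
\[
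\mathbb E\,\Delta_H(u)\le\tfrac32T,\qquad \Pr[\Delta_H(u)>T]\le2\e^{-2T}.
\]
\end{lemma}

\begin{proof}
Put $D_k=2^kT$, and choose $n\ge1$ with $D_n\ge R$.
Since $\sum_{k\ge1}16/D_k=16/T$, we may regard $S$ as containing independent samples $S_n,\dots,S_1$ of rates $16/D_n,\dots,16/D_1$.
Add them to $H_0$ in this order.
Say that step $k$ fails if $\df_{B_u}$ exceeds $D_{k-1}$ after $S_k$ is added.
By Lemma~\ref{lem:halve}, step $k$ is the first to fail with probability at most $\e^{-D_k}$, and in that case $\Delta_H(u)\le D_k$.
If no step fails, then $\Delta_H(u)\le T$.
It remains to note that
\[
\sum_{k\ge1}\e^{-D_k}\le2\e^{-2T},\qquad
\sum_{k\ge1}D_k\e^{-D_k}\le T\sum_{k\ge1}2^k\e^{-2^k}<\frac T2.\qedhere
\]
\end{proof}

\subsection{Repair}

Supplying one missing equation to one node may require a long augmenting path with many new edges.
Because every sender must itself decode, the amortized cost is nevertheless only two edges.

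\begin{lemma}\label{lem:repair}
Every $H\subseteq G$ can be made decodable by adding at most $2\sum_u\Delta_H(u)$ edges of $G$.
\end{lemma}

\begin{proof}
Let $A$ be the generic matrix of the current graph, and let $\Delta$ refer to that graph.
Put
\[
Z_u=\{y\in\ker A: y_j=0\text{ for all }j\in X_u\}.
\]
For nonempty $U$, we have $\Delta(U)=\dim\bigcap_{u\in U}Z_u$.
Suppose that $D=\max_u\Delta(u)$ is positive, and let $V$ be the set of nodes attaining it.
Partition $V$ into \emph{classes} according to the space $Z_u$.
Two nodes $u,u'\in V$ are in the same class exactly when $\Delta(\{u,u'\})=D$.

Take a class $U$, with common space $Z$.
We show that one new edge lowers $\Delta(U)$.
Let $A'$ consist of the columns of $A$ outside $X_U$, so that $\ker A'$ is identified with $Z$.
By~\eqref{eq:cut},
\[
\operatorname{rank}A'=K-|X_U|-D<r([N]\setminus U).
\]
Hence the rows of $A'$ with owners outside $U$ are linearly dependent.
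Choose such a row $i$ in the span of the other rows, and let $v=o(i)$.
Since $v\notin U$ and $\dim Z_v\le D$, we have $Z\not\subseteq Z_v$.
So some $y\in Z$ has $y_j\ne0$ for some $j\in X_v$.
Add $1$ to the entry $(i,j)$ of $A'$.
The other rows already have kernel $Z$, so the new kernel is $\{z\in Z:z_j=0\}$, of dimension $D-1$.
Therefore adding the edge $(i,j)\in G$ makes $\Delta(U)<D$.

Adding an edge increases no value of $\Delta$.
Thus, at the same level $D$, every new class is contained in an old class, and $U$ is no longer a class.
The sum of $2|C|-1$ over all classes $C$ therefore decreases strictly.
This sum starts below $2|V|$, so after at most $2|V|$ additions every node has $\Delta(u)<D$.

Repeat this for the successive values of $D$.
At level $D$, every node of $V$ satisfies $\Delta_H(u)\ge D$ for the original graph $H$.
The total number of additions is at most
\[
2\sum_{D\ge1}|\{u:\Delta_H(u)\ge D\}|=2\sum_u\Delta_H(u).\qedhere
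\]
\end{proof}

\subsection{Size and Complexity}

\begin{algorithm}[!htbp]
\caption{Sparse decodable graph}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$, $H_0$ and the matchings $M_i$.
\State Compute the weights $x_f$ and their sum $Q$ from~\eqref{eq:x}.
\If{$Q<N/4$}
\State \textbf{return} $H_0\cup\bigcup_i\widehat M_i$
\EndIf
\State Put $T=2\sqrt{Q/N}$, draw a sample $S$ of rate $16/T$, and put $H=H_0\cup S$.
\While{$H$ is not decodable}
\State Choose a class $U$ as in Lemma~\ref{lem:repair}, and add an edge of $G$ that lowers $\Delta_H(U)$.
\EndWhile
\State \textbf{return} $H$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:size}
Algorithm~\ref{alg} returns a decodable graph of expected size at most $|H_0|+14\sqrt{NQ}$.
\end{lemma}

\begin{proof}
Suppose that $Q<N/4$.
The output has at most $|H_0|+Q\le|H_0|+\sqrt{NQ}$ edges, and it contains every edge of positive weight.
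By Lemma~\ref{lem:weights}, every pair closed in it with $I\ne\emptyset$ has $\delta(I,J)\le0$.
The same holds if $I=\emptyset$ and $J\supseteq B_u$.
By~\eqref{eq:def}, the output is decodable.

Otherwise $T\ge1$.
By Lemmas~\ref{lem:sample} and~\ref{lem:repair}, the expected number of edges added to $H_0$ is at most $16Q/T+3NT=14\sqrt{NQ}$.
\end{proof}

The classes and the added edges can be found by maximum matching computations.
Hence Algorithm~\ref{alg} runs in polynomial time.

\section{Code Construction}\label{sec:code}

The values of the coefficients are chosen in the usual way.
They can also be found in deterministic polynomial time by matrix completion~\cite{HKM}.

\begin{lemma}\label{lem:code}
Let $q>N$.
Suppose that a set $H$ of matrix positions contains, for each node $u$, a matching that covers the columns outside $X_u$.
Then some matrix over $\mathbb F_q$, supported in $H$, lets every node decode.
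\end{lemma}

\begin{proof}
For each $u$, the matching gives a nonzero minor of the generic matrix that uses all columns outside $X_u$.
This minor has degree at most one in each variable.
The product of the $N$ minors is a nonzero polynomial of degree at most $N<q$ in each variable.
It is therefore nonzero at some point with coordinates in $\mathbb F_q$.
At that point every node can solve for its missing packets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Take $H_0=\emptyset$, so that $Q=RK$.
By Lemma~\ref{lem:size}, there is a decodable graph with at most $14\sqrt{NRK}$ edges.
Apply Lemma~\ref{lem:code}.
\end{proof}

\section{Small Values of $d$}\label{sec:smalld}

When $d$ is much smaller than $K$, most of the weight $Q=RK$ comes from the matchings $M_i$.
We remove it by choosing $H_0$ so that it contains almost all of each matching.

\begin{lemma}\label{lem:backbone}
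If $d\ge1$, there is a graph $H_0\subseteq G$ with $O(R\log^3K)$ edges such that, for every row $i$, some $B_{o(i)}$-matching has at most $d$ edges outside $H_0$.
\end{lemma}

The proof is in the Appendix.
It halves the number of missing edges in each round, using Lemma~\ref{lem:weights} on nested sequences of pairs.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Use the graph and the matchings of Lemma~\ref{lem:backbone}.
Then $|\widehat M_i\setminus H_0|\le2d$ for every $i$, so $Q\le2Rd$.
Lemmas~\ref{lem:size} and~\ref{lem:code} give a scheme of weight at most $O(R\log^3K)+14\sqrt{2NRd}$, and $14\sqrt2<20$.
\end{proof}

\section{Additional Transmissions}\label{sec:extra}

If extra transmissions are allowed, a single node can take over the repair step.
That node reuses the same packets in all its extra transmissions, so the following result concerns access rather than weight.

\begin{theorem}\label{thm:extra}
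Let $r$ be feasible with sum $R$, where $1\le R\le K$, and let $T\ge\ln(2N)$ be an integer.
Over every $\mathbb F_q$ with $q>N$, there is a linear scheme with $R+T$ transmissions and access at most $K+32RK/T$.
\end{theorem}

\begin{proof}
Take $H_0=\emptyset$ and a sample $S$ of rate $16/T$.
By Lemma~\ref{lem:sample}, some node has $\Delta_S(u)>T$ with probability at most $2N\e^{-2T}\le1/4$.
By Markov's inequality, $|S|>32RK/T$ with probability at most $1/2$.
Fix a sample for which neither event occurs, and put $H=S\cup\widehat M_1$ and $v=o(1)$.

Let $A$ be the generic matrix of $H$, and define $Z_u$ as in Lemma~\ref{lem:repair}.
Each $Z_u$ has dimension at most $T$.
Since $H$ contains a $B_v$-matching, no nonzero vector of $\ker A$ vanishes on $B_v$.
Thus restriction to the coordinates in $B_v$ is injective on $Z_u$.

Append $T$ rows, owned by $v$, with new indeterminates in the columns of $B_v$.
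These $T$ generic linear forms have no common nonzero solution in any $Z_u$.
So, for every $u$, the enlarged matrix has independent columns outside $X_u$, and Lemma~\ref{lem:code} applies to its support.
The edges $\{1\}\times B_v$ of $H$ already account for the packets that $v$ reads in the new rows.
Hence the access is at most $|H|\le K+32RK/T$.
\end{proof}

\begin{corollary}
Let $d\ge K/2$, and let $T$ be an integer with $\ln(2N)\le T\le R/4$.
Over the alphabet $\mathbb F_q$ with $q>N$, consider the least access of a scheme with at most $R+T$ transmissions.
Its maximum over instances with $N$ nodes, $K=R+d$ packets and $R^*=R$ is $\Theta(R\min\{\mu,K/T\})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower}(b) gives the lower bound $\frac R{32}\min\{\mu,K/T\}$.
Corollary~\ref{cor:main} gives the upper bound $20\mu R$, and Theorem~\ref{thm:extra} gives the upper bound $33RK/T$.
\end{proof}

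\section{Conclusion}\label{sec:concl}

Over fields with more than $N$ elements, and for $d=\Omega(K)$, the $d+1$ packets per transmission of an MDS scheme can be reduced to $O(\min\{N,d,\sqrt{Nd/R}\})$ on average without any additional transmission.
Nonlinear coding, interaction and packet splitting do not improve this order in the worst case.
For $d=o(K)$, our bounds differ by a constant factor and an additive $O(\log^3K)$ per transmission.
We do not know whether that term can be replaced by a constant.

\appendix[Proof of Lemma~\ref{lem:backbone}]

Let $c_H(B)$ be the least number of edges outside $H$ in a $B$-matching.
Suppose that $c_H(B_{o(i)})\le\gamma$ for every row $i$, where $\gamma>d$.
We show that adding $O(R\log^2K)$ edges to $H$ reduces this bound to $\gamma/2$.
Starting from $H=\emptyset$ and $\gamma=R$, at most $\lceil\log_2R\rceil$ such rounds prove the lemma.

Define the weights~\eqref{eq:x} with $H$ in the role of $H_0$, using matchings that attain $c_H(B_{o(i)})$.
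Then $Q\le R(\gamma+d)\le2R\gamma$.
Note that $K\ge2$.
Put $\Lambda=\lceil\log_2K\rceil+1$, and let $S$ be a sample of rate $p=36\Lambda(\ln K)/\gamma$.

For a power of two $m$, an \emph{$m$-chain} is a sequence $(I_1,J_1),\dots,(I_\ell,J_\ell)$ of pairs closed in $H$ such that:
\begin{itemize}
\item[(i)] $I_1\subsetneq\dots\subsetneq I_\ell$, and $B\subseteq J_1\subseteq\dots\subseteq J_\ell$ for some $B$ of the form $B_{o(i)}$;
\item[(ii)] $\Gamma(I_a)\subseteq J_{a+1}$ for $a<\ell$;
\item[(iii)] $m/2<|I_a|\le m$ and $\delta(I_a,J_a)>0$ for all $a$;
\item[(iv)] $\sum_a\delta(I_a,J_a)>\gamma/(2\Lambda)$.
\end{itemize}
By (i) and (ii), the boundaries of the pairs in a chain are disjoint.
By Lemma~\ref{lem:weights}, their total weight exceeds $m\gamma/(4\Lambda)$.
So $S$ misses all of them with probability at most $K^{-9m}$.

A chain is determined by $B$ together with the first index at which each row of $I_\ell$ and each column of $J_\ell\setminus B$ appears.
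There are at most $m$ such rows and fewer than $m$ such columns, and $\ell\le R\le K$.
Hence the number of $m$-chains is at most $K(K^2+1)^{2m}\le K^{7m}$.
The probability that $S$ misses all boundaries of some chain is at most $\sum_{m\ge1}K^{-2m}\le1/3$.
By Markov's inequality, $|S|\le2pQ\le144R\Lambda\ln K$ with probability at least $1/2$.
We may therefore fix a sample of size $O(R\log^2K)$ that meets some boundary of every chain.

Suppose that $c_{H\cup S}(B)>\gamma/2$ for some $B=B_{o(i)}$.
Give cost $0$ to the edges of $H\cup S$ and cost $1$ to the other edges of $G$.
By Egerv\'ary's duality theorem for minimum-cost perfect matchings~\cite{Schrijver}, there are integers $\alpha_i$ for $i\in[R]$ and $\beta_j$ for $j\notin B$ with two properties.
First, $\beta_j-\alpha_i$ is at most the cost of $(i,j)$ for every edge with $j\notin B$.
Second, $\sum_j\beta_j-\sum_i\alpha_i=c_{H\cup S}(B)$.
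For $a\in\mathbb Z$, put
\[
I_a=\{i:\alpha_i\le a\},\qquad J_a=B\cup\{j\notin B:\beta_j\le a\}.
\]
Each pair $(I_a,J_a)$ is closed in $H\cup S$, and $\Gamma(I_a)\subseteq J_{a+1}$.
There are $R$ rows and $R$ columns outside $B$, so
\[
\sum_{a\in\mathbb Z}\delta(I_a,J_a)=\sum_j\beta_j-\sum_i\alpha_i>\gamma/2 .
\]
Keep only the pairs with $\delta(I_a,J_a)>0$.
They have $I_a\ne\emptyset$.
If $a<a'$ are both kept, then~\eqref{eq:surplus} gives
\[
|I_{a'}|>|J_{a'}|-d\ge|\Gamma(I_a)|-d\ge|I_a| .
\]
Sort the kept pairs into at most $\Lambda$ sets according to the power of two $m$ with $m/2<|I_a|\le m$.
One of these sets satisfies (iv), and so it is an $m$-chain.
All its pairs are closed in $H\cup S$, which contradicts the choice of $S$.
\hfill$\square$

\end{document}
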